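\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathcal{I}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac{1}{2}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Approximate factor analysis via I-divergence minimization:\\
a short proof of the asymptotic properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
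Finesso and Spreij proposed an alternating minimization algorithm for
approximating a covariance matrix $S>0$, in I-divergence, by a factor
analysis model $\Sigma=HH^\top+D$. We give a short and self-contained
proof of their main result on this algorithm. One step turns out to
consist of computing $E=(S^{-1}-\Sigma^{-1}+D^{-1})^{-1}$ and keeping
its diagonal. Descent then follows from a single inequality, used once
for covariances and once for their inverses, and its equality case is
the likelihood equation. The exact formula for the gain per step is
checked by computing two traces. The argument covers limits of
subsequences and singular $D$ at no extra cost.
\end{abstract}

\section{Introduction}\label{section:intro}

A factor analysis (FA) model represents an $n$-dimensional random
vector as
\[
Y=HX+\eps,
\]
where $X$ consists of $k<n$ uncorrelated factors of unit variance, and
the noise $\eps$, uncorrelated with $X$, has a diagonal covariance $D$.
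The covariance of $Y$ is then $\Sigma=HH^\top+D$. A given covariance
$S$ need not be of this form, and one looks for the model closest to it
in I-divergence. When $S$ is a sample covariance, this is maximum
likelihood estimation under normality.

\citet{fs2008}, extending \citet{fs2007}, lifted this problem to
dimension $n+k$ and obtained an algorithm of the type introduced by
\citet{csiszar}; see also \citet{fs2016}. Their central result,
Proposition~5.4 of the 2008 paper, states that the iterates remain
feasible, gives the exact decrease of the divergence at each step, and
shows that limits solve the likelihood equations. Its proof rests on
two partial minimization problems, solved by means of decomposition
theorems for conditional laws, and on a second parametrization of the
algorithm, all of whose variables are assumed to converge.

The proof given here starts from the following observation. If
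$(H_+,D_+)$ is the successor of $(H,D)$, and $E=S-H_+H_+^\top$, then
\begin{equation}\label{eq:intro}
S^{-1}-\Sigma^{-1}=E^{-1}-D^{-1},\qquad S-\Sigma_+=E-D_+,
\end{equation}
and $D_+$ is the diagonal part of $E$. Adding the same nonnegative
definite matrix to both arguments cannot increase the I-divergence.
Applied to the two relations in~\eqref{eq:intro}, this fact gives the
outer inequalities in
\[
\ii(S\|\Sigma_+)\le\ii(E\|D_+)\le\ii(E\|D)\le\ii(S\|\Sigma),
\]
and the middle one is immediate. Feasibility, descent, the description
of the limit points and the existence of a best approximation are thus
obtained without any lifting. The formula for the gain is itself a
statement about lifted matrices, and these are used only to verify it.
No probability theory is needed, and no result is taken from the cited
papers.

The remainder of the paper has five sections.
Section~\ref{section:problem} poses the problem.
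Section~\ref{section:algo} states the theorem and proves all of it
except the formula for the gain, which is the subject of
Section~\ref{section:lift}. Two short computations are deferred to the
Appendix. Sections~\ref{section:em} and~\ref{section:singular}, on the
EM algorithm and on singular $D$, are not needed for the proof.

\section{Problem statement}\label{section:problem}

Inequalities between symmetric matrices refer to the positive
semidefinite order, $|A|$ is the determinant of $A$, and $\Delta(A)$ is
the diagonal matrix with the same diagonal as $A$. The I-divergence
between $m\times m$ matrices $A,B>0$ is
\begin{equation}\label{eq:div}
\ii(A\|B)=\half\Big(\log\frac{|B|}{|A|}+\tr(B^{-1}A)-m\Big).
\end{equation}
It is the sum of $\half(\lambda-1-\log\lambda)$ over the eigenvalues
$\lambda$ of $B^{-1}A$, so it is nonnegative and vanishes only for
$A=B$. It is also clear from~\eqref{eq:div} that
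\begin{equation}\label{eq:inv}
\ii(A\|B)=\ii(B^{-1}\|A^{-1}).
\end{equation}
We need one more property, the data processing inequality for additive
normal noise.

\begin{lemma}\label{lemma:noise}
Let $A,B>0$ and $K=FF^\top$. Then $\ii(A+K\|B+K)\le\ii(A\|B)$, and
equality implies $(A^{-1}-B^{-1})F=0$.
\end{lemma}
\begin{proof} See Appendix~\ref{section:tech}.\end{proof}

Fix an $n\times n$ matrix $S>0$ and an integer $k<n$. A pair $(H,D)$ is
called \emph{admissible} if $H\in\R^{n\times k}$, $D\ge0$ is diagonal,
and $\Sigma:=HH^\top+D>0$.

\begin{problem}\label{problem}
Minimize $f(H,D):=\ii(S\|HH^\top+D)$ over the admissible pairs.
\end{problem}

The likelihood equations for this problem are
\begin{equation}\label{eq:ml}
H=S(HH^\top+D)^{-1}H,\qquad D=\Delta(S-HH^\top).
\end{equation}
For $D>0$ the first of them is usually written as
\begin{equation}\label{eq:ml2}
H=(S-HH^\top)D^{-1}H.
\end{equation}

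\section{Alternating minimization algorithm}\label{section:algo}

\subsection{The algorithm}\label{section:subalgo}

For an admissible pair put
\[
V=\Sigma^{-1}H,\qquad C=I-H^\top V,\qquad R=C+V^\top SV.
\]
The matrix $C$ is symmetric, and $D=\Sigma-HH^\top$ gives
\begin{equation}\label{eq:vd}
V^\top D=CH^\top.
\end{equation}
Hence $V^\top DV=C-C^2$ and $R=C^2+V^\top(D+S)V$. If $x^\top Rx=0$,
then $Cx=0$ and $Vx=0$, so that $x=Cx+H^\top Vx=0$. Therefore $R>0$.
Using the positive definite square root of $R$, we may define
\begin{equation}\label{eq:step}
H_+=SVR^{-1/2},\qquad E=S-H_+H_+^\top,\qquad D_+=\Delta(E).
\end{equation}
These matrices depend continuously on the admissible pair $(H,D)$. The
following is Algorithm~5.1 of \citet{fs2008}, where $S$ is denoted by
$\widehat\Sigma$.

\begin{algorithm}\label{algo}
Start from an admissible $(H_0,D_0)$, and obtain $(H_{t+1},D_{t+1})$
from $(H_t,D_t)$ by the map $(H,D)\mapsto(H_+,D_+)$.
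\end{algorithm}

We write $\Sigma_t$, $R_t$, $f_t$ for the values of $\Sigma$, $R$, $f$
at $(H_t,D_t)$. To state the formula for the gain, let $D_0>0$, take
any invertible $k\times k$ matrix $Q_0$, and put
$Q_{t+1}=R_t^{1/2}Q_t$ and
\begin{equation}\label{eq:m}
M_t=M(H_t,D_t,Q_t),\qquad
M(H,D,Q):=\begin{pmatrix}HH^\top+D&HQ\\Q^\top H^\top&Q^\top Q\end{pmatrix}.
\end{equation}
Let $N_t$ be the minimizer of $\ii(X\|M_t)$ among the matrices $X>0$
with upper left block $S$. Its existence and uniqueness are part of
Proposition~\ref{prop:pyth}. In \citet{fs2008}, $M_t$ and $N_t$ are
called $\Sigma_{1,t}$ and $\Sigma_{0,t}$.

In the theorem below a \emph{limit point} is the limit of any
convergent subsequence.

\begin{theorem}\label{thm:main}
All iterates of Algorithm~\ref{algo} are admissible, they form a
bounded sequence, and $f_t$ is nonincreasing. Moreover:
\begin{itemize}
\item[(a)] $H_tH_t^\top\le S$ for $t\ge1$.
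\item[(b)] If $D_0>0$, then $D_t>0$ for all $t$.
\item[(c)] $R_t>0$ for all $t$.
\item[(d)] If $\Sigma_t=S$, then $(H_{t+1},D_{t+1})=(H_t,D_t)$.
\item[(e)] If $D_0>0$, then for all $t$
\[
f_t-f_{t+1}=\ii(M_{t+1}\|M_t)+\ii(N_t\|N_{t+1}).
\]
\item[(f)] Every limit point $(H,D)$ is admissible, is a fixed point of
the algorithm, and satisfies~\eqref{eq:ml}. If $D>0$ it also
satisfies~\eqref{eq:ml2}. These equations are preserved when $H$ is
replaced by $HU$ with $U$ orthogonal.
\item[(g)] Every limit point $(\ch,D)$ of $(H_tH_t^\top,D_t)$ satisfies
$\ch=S(\ch+D)^{-1}\ch$ and $D=\Delta(S-\ch)$.
\end{itemize}
\end{theorem}

The items correspond one by one to those of Proposition~5.4 in
\citet{fs2008}, where $D>0$ is a standing assumption. Their additional
hypothesis $\Delta(S-D_0)>0$ in (b) is not needed, nor is convergence
of the whole sequence in (f) and (g).

\subsection{An alternative form of the algorithm}

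\begin{lemma}\label{lemma:closed}
For every admissible pair,
\begin{equation}\label{eq:closed0}
E\big(I+(S^{-1}-\Sigma^{-1})D\big)=D.
\end{equation}
If $D>0$, then $E$ is invertible and
\begin{equation}\label{eq:closed}
E^{-1}=S^{-1}+G,\qquad\text{where}\quad
G:=D^{-1}-\Sigma^{-1}\ge VV^\top.
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{section:tech}.\end{proof}

In particular $E>0$ when $D>0$. Replacing $D$ by $D+\delta I$ and
letting $\delta\downarrow0$, we get $E\ge0$ for every admissible pair.
So $(H_+,D_+)$ always belongs to the compact set
\[
\ck=\{(H,D):\ HH^\top\le S,\ D=\Delta(S-HH^\top)\}.
\]
All pairs in $\ck$ are admissible. Indeed, any $n\times n$ matrix
$A\ge0$ satisfies $A\le n\Delta(A)$, because
$x^\top Ax\le(\sum_i|x_i|A_{ii}^{1/2})^2\le n\sum_ix_i^2A_{ii}$. With
$A=S-HH^\top$ this gives $S\le HH^\top+nD\le n\Sigma$ on $\ck$.

\subsection{Asymptotic properties}

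The next proposition is the heart of the proof. It inserts between two
consecutive values of $f$ the function
\[
g(H,D)=\ii(\Sigma^{-1}+VV^\top\,\|\,S^{-1}+VV^\top),
\]
which, like $f$, is continuous at all admissible pairs, including those
with singular $D$.

\begin{proposition}\label{prop:descent}
For every admissible pair,
\begin{equation}\label{eq:sandwich}
f(H_+,D_+)\le g(H,D)\le f(H,D),
\end{equation}
and $g(H,D)=f(H,D)$ implies $SV=H$.
\end{proposition}

\begin{proof}
By~\eqref{eq:inv}, $f(H,D)=\ii(\Sigma^{-1}\|S^{-1})$.
Lemma~\ref{lemma:noise} with $F=V$ gives the second inequality, and
shows that equality implies $(\Sigma-S)V=0$, that is $SV=H$.

For the first inequality we may assume $D>0$, by continuity. Then
\begin{align*}
f(H_+,D_+)&=\ii(E+H_+H_+^\top\,\|\,D_++H_+H_+^\top)\\
&\le\ii(E\|D_+)&&\text{by Lemma~\ref{lemma:noise}}\\
&\le\ii(E\|D)\\
&=\ii(\Sigma^{-1}+G\,\|\,S^{-1}+G)&&\text{by \eqref{eq:inv} and \eqref{eq:closed}}\\
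&\le g(H,D)&&\text{by Lemma~\ref{lemma:noise}, $K=G-VV^\top$.}
\end{align*}
In the third line we used $\tr(D^{-1}E)=\tr(D^{-1}D_+)$ and
$\tr(D_+^{-1}E)=n$, which give
$\ii(E\|D)-\ii(E\|D_+)=\ii(D_+\|D)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, except (e)]
For $t\ge1$ the iterates lie in $\ck$. This gives admissibility,
boundedness and (a). Monotonicity is~\eqref{eq:sandwich}, (b) holds
because $D>0$ implies $E>0$, and (c) was shown in
Section~\ref{section:subalgo}.

(d) Whenever $SV=H$ we have $R=C+V^\top H=I$, and so $H_+=H$. This
applies if $\Sigma=S$, and then $D_+=\Delta(\Sigma-HH^\top)=D$.

(f) A limit point $(H,D)$ lies in $\ck$, so it is admissible and
$D=\Delta(S-HH^\top)$. The sequence $f_t\ge0$ converges, and
by~\eqref{eq:sandwich} $g(H_t,D_t)$ has the same limit. Hence
$g(H,D)=f(H,D)$, and therefore $SV=H$. This proves~\eqref{eq:ml}. As
in (d) we get $H_+=H$, so $E=S-HH^\top$ and $D_+=D$. If $D>0$, then
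\eqref{eq:closed} and $S^{-1}H=\Sigma^{-1}H$ give $E^{-1}H=D^{-1}H$,
which is~\eqref{eq:ml2}. The invariance under $H\mapsto HU$ is clear.

(g) By boundedness, $\ch=HH^\top$ for some limit point $(H,D)$ of the
iterates. Multiply the first equation in~\eqref{eq:ml} on the right by
$H^\top$.
\end{proof}

The existence result of \citet[Proposition~3.2]{fs2008} also follows.

\begin{corollary}
Problem~\ref{problem} has a solution.
\end{corollary}
\begin{proof}
The continuous function $f$ attains its minimum over $\ck$, and one
step of the algorithm takes any admissible pair into $\ck$ without
increasing $f$.
\end{proof}

\section{The gain in lifted form}\label{section:lift}

It remains to prove (e), so let $D_0>0$. If $Q$ is invertible, the
Schur complement of the block $Q^\top Q$ in $M(H,D,Q)$ is $D$. Thus
$M_t>0$ for all $t$, and the inverse of any positive definite
$M(H,D,Q)$ has the diagonal matrix $D^{-1}$ as its upper left block.

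The two identities below are the Pythagorean rules of
\citet[Propositions~4.4 and~4.7]{fs2008} along the iterates. We read
them off from two patterns of zeros. These patterns are noted in
Remarks~4.5 and~4.9 of that paper, and their use in a trace is familiar
from covariance selection \citep{dempster1972}.

\begin{proposition}\label{prop:pyth}
The minimizer $N_t$ exists and is unique. For all $X>0$ with upper left
block $S$, and all $Y>0$ of the form $M(H',D',Q')$ with $D'$ diagonal,
\begin{align}
\ii(X\|M_t)&=\ii(X\|N_t)+f_t,\label{eq:p1}\\
\ii(N_t\|Y)&=\ii(M_{t+1}\|Y)+\ii(N_t\|M_{t+1}).\label{eq:p2}
\end{align}
\end{proposition}

\begin{proof}
Drop the index $t$ and put
$T=\left(\begin{smallmatrix}I&VQ\\0&I\end{smallmatrix}\right)$.
Multiplying out, one finds
\[
M=T^\top\begin{pmatrix}\Sigma&0\\0&Q^\top CQ\end{pmatrix}T,
\qquad
N:=T^\top\begin{pmatrix}S&0\\0&Q^\top CQ\end{pmatrix}T
=\begin{pmatrix}S&SVQ\\Q^\top V^\top S&Q^\top RQ\end{pmatrix}.
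\]
It follows that $N>0$ and $|M|/|N|=|\Sigma|/|S|$. Since $T^{-1}$ has
the same first block column as the identity, $SVQ=H_+Q_+$, and
$Q^\top RQ=Q_+^\top Q_+$, we also have
\[
M^{-1}-N^{-1}=\begin{pmatrix}\Sigma^{-1}-S^{-1}&0\\0&0\end{pmatrix},
\qquad
N-M_+=\begin{pmatrix}E-\Delta(E)&0\\0&0\end{pmatrix}.
\]
The first relation gives
\[
\ii(X\|M)-\ii(X\|N)
=\half\Big(\log\frac{|\Sigma|}{|S|}+\tr\big((\Sigma^{-1}-S^{-1})S\big)\Big)
=\ii(S\|\Sigma).
\]
So $N$ is the unique minimizer $N_t$, and~\eqref{eq:p1} holds. The
second relation gives $\tr(Y^{-1}N)=\tr(Y^{-1}M_+)$, because the upper
left block of $Y^{-1}$ is diagonal. Hence
$\ii(N\|Y)-\ii(M_+\|Y)=\half\log(|M_+|/|N|)$ does not depend on $Y$.
Evaluating it at $Y=M_+$ yields~\eqref{eq:p2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(e)]
Use~\eqref{eq:p1} with $X=N_t$, then~\eqref{eq:p2} with $Y=M_t$, and
finally~\eqref{eq:p1} at time $t+1$ with $X=N_t$:
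\begin{align*}
f_t=\ii(N_t\|M_t)&=\ii(M_{t+1}\|M_t)+\ii(N_t\|M_{t+1})\\
&=\ii(M_{t+1}\|M_t)+\ii(N_t\|N_{t+1})+f_{t+1}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
By~\eqref{eq:p2}, $M_{t+1}$ minimizes $\ii(N_t\|Y)$, so
Algorithm~\ref{algo} is indeed an alternating minimization. The minimum
value is $\half\log(|D_+|/|E|)=\ii(E\|D_+)$. The two terms in (e) are
therefore the gaps on either side of $\ii(E\|D_+)$ in
$f_{t+1}\le\ii(E\|D_+)\le f_t$.
\end{remark}

\section{Comparison with the EM algorithm}\label{section:em}

The EM algorithm of \citet{rubinthayer} maps $(H,D)$ to
$(SVR^{-1},D_+)$. It has the same update for $D$ as
Algorithm~\ref{algo}, and the positivity of that update was proved by
\citet{adachi}. In the terminology of \citet{pxem},
Algorithm~\ref{algo} is a parameter expanded EM algorithm, the extra
parameter being the covariance of the factors. Its monotonicity can
thus also be derived from the general theory of \citet{dlr}, after
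computing the conditional law of the factors and carrying out the
maximization step. The theorems of \citet{wu} on stationarity of limit
points require compact level sets in the interior of the parameter
space. This condition may fail here, since the minimum can be attained
at a singular $D$ \citep{joreskog}.

Our passage from descent to limit points is the standard one of
\citet{zangwill}, also used by Wu. Formula~\eqref{eq:closed} can be
viewed as an instance of the matrix inversion lemma. What appears to be
new is its use, together with~\eqref{eq:inv}, to obtain descent from
Lemma~\ref{lemma:noise} alone, with a bound $g$ that remains continuous
on the boundary. Like the original result, Theorem~\ref{thm:main} does
not assert that the whole sequence converges, or that its limit points
are global minimizers.

\section{Singular $D$}\label{section:singular}

Identity~\eqref{eq:closed0} also explains the reduction found by
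\citet[Section~7.3]{fs2008}. Let
$D=\left(\begin{smallmatrix}\widetilde D&0\\0&0\end{smallmatrix}\right)$
with $\widetilde D>0$, and partition all $n\times n$ matrices
accordingly. Denote by $\widetilde S=((S^{-1})_{11})^{-1}$ and
$\widetilde\Sigma=((\Sigma^{-1})_{11})^{-1}$ the Schur complements of
$S_{22}$ in $S$ and of $\Sigma_{22}$ in $\Sigma$.

\begin{proposition}
For an admissible pair with $D$ as above,
\[
E=\begin{pmatrix}\widetilde E&0\\0&0\end{pmatrix},\qquad
\widetilde E^{-1}=\widetilde S^{-1}-\widetilde\Sigma^{-1}+\widetilde D^{-1}.
\]
\end{proposition}
\begin{proof}
The second block column of~\eqref{eq:closed0} says that the second
block column of the symmetric matrix $E$ vanishes. The upper left block
of~\eqref{eq:closed0} then reads
$\widetilde E\big(I+(\widetilde S^{-1}-\widetilde\Sigma^{-1})\widetilde D\big)=\widetilde D$.
\end{proof}

Thus $\Sigma_+=S-E+D_+$ agrees with $S$ outside the upper left block,
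and
\[
\widetilde D_+=\Delta(\widetilde E),\qquad
\widetilde\Sigma_+=\widetilde S-\widetilde E+\widetilde D_+.
\]
This is the recursion~\eqref{eq:intro} for the smaller target
$\widetilde S$. By Theorem~\ref{thm:main}(f), every limit point with
singular $D$ is a fixed point, so there $HH^\top$ agrees with $S$ in
all rows and columns where $D$ vanishes.

\appendix

\section{Proof of the technical lemmas}\label{section:tech}

\begin{proof}[Proof of Lemma~\ref{lemma:noise}]
For $s\in[0,1]$ put $A_s=A+sK$, $B_s=B+sK$ and $Z_s=A_s^{-1}-B_s^{-1}$.
Differentiating~\eqref{eq:div}, we obtain
\[
2\,\frac{d}{ds}\,\ii(A_s\|B_s)
=-\tr\big(K(A_s^{-1}-2B_s^{-1}+B_s^{-1}A_sB_s^{-1})\big)
=-\tr(F^\top Z_sA_sZ_sF)\le0.
\]
If the values at $s=0$ and $s=1$ agree, the derivative vanishes on
$[0,1]$. At $s=0$ this gives $Z_0F=0$.
\end{proof}

The displayed formula is a normal case of de Bruijn's identity for
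relative entropy; see \citet{verdu}.

\begin{proof}[Proof of Lemma~\ref{lemma:closed}]
Let $J=I+(S^{-1}-\Sigma^{-1})D$. From $I-\Sigma^{-1}D=VH^\top$
and~\eqref{eq:vd} we get
\[
SJ=D+SVH^\top,\qquad V^\top SJ=CH^\top+V^\top SVH^\top=RH^\top.
\]
Since $E=S-SVR^{-1}V^\top S$, it follows that $EJ=SJ-SVH^\top=D$, which
is~\eqref{eq:closed0}. If $D>0$, multiplication on the right by
$D^{-1}$ gives $E(S^{-1}+G)=I$. Finally,
\[
\Sigma G\Sigma=\Sigma D^{-1}\Sigma-\Sigma
=HH^\top+HH^\top D^{-1}HH^\top\ge HH^\top,
\]
so that $G\ge VV^\top$.
\end{proof}

\end{document}
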